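\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}

\begin{document}

\title{A Square-Root Law for the Asymptotic Approximability of Planar Human-Robot Routing and Scheduling with Equal Task Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the task allocation, sequencing and scheduling problem in which $k$ robots visit a set of targets and need one of $m$ human operators at each target. For targets in the Euclidean plane, equal processing times and any fixed $k>m$, we show that the best asymptotic approximation ratio attainable in randomized polynomial time is $1+\Theta(\sqrt{k-m}/k)$, unless $\mathrm{NP}=\mathrm{RP}$. The constants in $\Theta$ are absolute. ``Asymptotic'' allows an additive term proportional to the largest depot-target distance plus one processing time. We also show that, unless $\mathrm{P}=\mathrm{NP}$, the planar problem has no polynomial time approximation scheme, even with two robots, one operator and equal processing times.
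\end{abstract}

\section{Introduction}

A team of $k$ robots leaves a depot to inspect a set of targets. Each inspection needs a robot at the target and the undivided attention of one of $m$ remote human operators. The planner divides the targets among the robots, orders them and schedules the operators, so that the last robot returns as early as possible. Hari, Nayak and Rathinam \cite{HNR} call this the Task Allocation, Sequencing and Scheduling Problem (TASSP). For metric travel times they obtain the approximation ratio $\frac72-\frac5{2k}$ when $m=1$ and $\frac72-\frac1k$ when $k>m\ge2$. Their algorithm splits a Traveling Salesman Problem (TSP) tour as in \cite{FHK} and then assigns the operators greedily.

The experiments in \cite{HNR} use a few robots, targets in the plane and nearly equal processing times. In that setting, neither half of the problem is an obstacle. The planar TSP has a polynomial time approximation scheme (PTAS) \cite{Arora,Mitchell}, and so does its min-max version with a fixed number of vehicles \cite{MM}. Scheduling equal tasks on identical operators is trivial. Any remaining difficulty must come from the coupling of routes and operators. It is therefore the right setting in which to ask how much that coupling costs a planner, and how the cost depends on the team.

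We are not aware of an earlier answer. The Euclidean TSP is hard to approximate in high dimension \cite{Trevisan}, but this says nothing about the plane. Later work on human-robot teams treats teleoperation along given task sequences \cite{Cai} and routing heuristics \cite{Chirala}. Work on parallel machines with a common server \cite{HPS,HW} has a shared resource but no travel between tasks.

The main contribution of this article is an answer that is tight up to an absolute constant factor in the excess over 1. Let
\[
\theta:=\frac{\sqrt{k-m}}{k}.
\]
For equal processing times in the plane and every fixed $k>m$, we give a randomized algorithm with asymptotic ratio $1+7\theta$. We also prove that an asymptotic ratio below $1+c_0\theta$ is NP-hard to attain, for an absolute constant $c_0>0$. The asymptotic ratio, defined in Section~II, describes missions that are long compared with a single trip to one target. When $m\ge k$, splitting a near-optimal tour gives asymptotic ratio $1+\varepsilon$. Thus one missing operator already rules out an approximation scheme, but the loss in a large team is $O(1/\sqrt k)$ even with a single operator.

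The hardness result is the larger part of the work. We lay out tracks along which a robot's demand for operators oscillates. Two robots can cancel each other's oscillations only if they have the same period. Oscillations that are not cancelled add up like a martingale, and this produces the square root. A good solution must therefore match distant parts of the plane in time, and we arrange that such a matching is an edge coloring of a graph.

Several ingredients are borrowed. Widely separated frequencies were used for job shops by Feige and Scheideler \cite{FS} and by Mastrolilli and Svensson \cite{MS}. The greedy construction of words with short common subsequences follows Schulman and Zuckerman \cite{SZ}. The algorithm rests on the classical insensitivity of product-form queueing networks \cite{BCMP,Kelly}. Square-root losses are familiar from stochastic queues \cite{HalfinWhitt}; here they appear as a limit on computation for deterministic instances.

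\section{Problem Statement}

There are $n$ targets, $k$ robots at a depot $d$, and $m$ operators, with $k>m\ge1$. The travel times $c(i,j)$ are symmetric and satisfy the triangle inequality. An instance is \emph{planar} if they are the Euclidean distances between points of the plane. Every task takes the same time $p>0$ and cannot be preempted. We scale time so that $p=1$.

A solution gives each target a robot and a starting time so that
\begin{itemize}
\item each robot has enough time to travel from the depot to its first task, and from the end of each task to the start of its next one, and
\item at most $m$ tasks are in progress at any time.
\end{itemize}
Robots may wait at will, as in the integer program of \cite{HNR}. The cost of a solution is the time at which the last robot is back at the depot, and $Cost^*$ is the optimal cost. If $Cost^*_{tsp}$ is the length of a shortest tour through the targets and the depot, then \cite{HNR} shows
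\begin{equation}\label{eq:lb}
Cost^*\ge\max\Big\{\frac{Cost^*_{tsp}+n}{k},\ \frac nm\Big\}.
\end{equation}

Let $R:=\max_i c(d,i)$. For fixed $k$ and $m$, a polynomial time algorithm has \emph{asymptotic ratio} $\alpha$ if its (expected) cost is at most $\alpha\,Cost^*+K(R+p)$, where the constant $K$ may depend on $k$ and $m$ but not on the instance. Note that $\theta\le\frac12$.

\section{An Algorithm for the TASSP}

The algorithm, $Circulate$, has a large integer parameter $q$, a small parameter $\eta>0$ and a number of phases $I$. It first computes a tour of the targets of length at most $\beta\,Cost^*_{tsp}$. It then performs $I$ phases, stopping early if no target is left. A phase has the following steps.

\begin{itemize}
\item Shortcut the tour to the $n'$ unserved targets and let $\tau$ be its length. Put
\[
x:=\frac{\tau+n'}k,\quad y:=\frac{n'}m,\quad \Phi:=(x^q+y^q)^{1/q}.
\]
Represent the tour by a circle with a unit interval for each task and an interval for each edge. Lengthen all edge intervals by the same positive amount so that the circumference is $k\Phi$.

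\item Color part of the circle red and the rest green. There will be $k$ tokens moving forward on the circle; let $j$ denote the number of tokens on red.

{\bf Rule A} ($2m\ge k$): The tasks are red. Tokens on red have speed 1. Tokens on green have speed 1 if $j<m$ and speed 0 otherwise. Put $\psi_j:=1$ for $j\le m$ and $\psi_j:=0$ for $j>m$.

{\bf Rule B} ($2m<k$): The first $1/m$ of each task is red. Tokens on red have speed $1/j$ and tokens on green have speed 1. Put $\psi_j:=j!$.

\item Draw the positions of the tokens with joint density proportional to $\psi_j$, and let them move for time $\eta\Phi$. Robot $r$ serves the tasks that token $r$ crosses completely and then returns to the depot. A task crossed by several tokens is served by only one of the robots.
\end{itemize}
After the last phase, one robot serves the remaining targets in tour order.

The next two theorems are the main results.

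\begin{theorem}\label{thm:alg}
Fix $k>m\ge1$ and $\varepsilon>0$. For equal processing times and suitable parameters, $Circulate$ has asymptotic ratio $(1+\varepsilon)\beta(1+6\theta)$. In particular, it attains $1+7\theta$ on planar instances and $\frac32(1+7\theta)$ in any metric.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property. For every fixed $k>m\ge1$, given a planar instance with equal processing times and a number $C$, it is NP-hard to distinguish
\[
Cost^*\le C\qquad\text{from}\qquad Cost^*>(1+c_0\theta)C.
\]
This holds even if $(R+p)/C$ is smaller than any prescribed positive constant.
\end{theorem}

By Theorem~\ref{thm:hard}, an ordinary or asymptotic ratio below $1+c_0\theta$ implies $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}=\mathrm{RP}$ if the algorithm is randomized.

\section{Proof of Theorem \ref{thm:alg}}

The tokens cross $O(kn)$ interval endpoints in a phase, so a phase can be simulated in polynomial time. The sequence of crossings is constant on each of at most exponentially many convex sets of starting positions. Sampling with polynomially many bits therefore changes its distribution negligibly, and we use exact arithmetic below. We first turn the motion of the tokens into a feasible schedule.

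\begin{lemma}\label{lem:feas}
A phase can be executed in time $\eta\Phi+2R$.
\end{lemma}
\begin{proof}
Allow time $R$ for reaching the first targets and time $R$ for returning. Under Rule A the robots copy the tokens. No task is interrupted and at most $m$ are in progress.

Under Rule B, list the complete crossings of tasks by their arrival times $t_1\le t_2\le\cdots$. Start the $i$th task at time
\[
\max_{l\le i}\,\big(t_l+(i-l)/m\big)\ \ge\ t_i.
\]
These times are at least $1/m$ apart, so at most $m$ tasks overlap. The red intervals have equal lengths, and the tokens on them have equal speeds that sum to 1. Hence they are left in order of arrival, and the $i$th is left no earlier than $t_l+(i-l+1)/m$ for every $l\le i$. The token needs another $1-1/m$ to leave the task. So the robot finishes no later than its token and can reach its next target in time.
\end{proof}

The next lemma shows that the tokens lose little speed, however the tasks are spaced along the tour.

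\begin{lemma}\label{lem:speed}
The distribution of the token positions does not change with time, and the expected sum of their speeds is at least $k/(1+6\theta)$.
\end{lemma}
\begin{proof}
The space of positions is a union of boxes, on each of which the density and the velocity are constant. Consider a face at which one token changes color while $j$ others are on red. The flux through it is $\psi_j$ times the green speed on one side, and $\psi_{j+1}$ times the red speed on the other. These are equal under both rules. Trajectories that meet two faces at once form a null set, so the motion preserves the distribution.

Let $z$ be the ratio of the red length to the green length. The probability of $j$ tokens on red is $\pi_j\propto\binom kj z^j\psi_j$. Since $\Phi\ge y$, the tasks fill at most a fraction $m/k$ of the circle.

Under Rule A, put $s:=k-m\le m$. Then $z\le m/s$, and for $1\le i\le\sqrt s$,
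\[
\frac{\pi_{m-i}}{\pi_{m-i+1}}\ge\frac{m-i+1}{m}\cdot\frac{s}{s+i}\ge1-\frac{2i-1}{s}.
\]
Thus $\pi_{m-i}\ge(1-i^2/s)\pi_m$. Summing over $0\le i\le\sqrt s$ gives $1\ge\frac23\sqrt s\,\pi_m$. The expected loss of total speed is $s\pi_m\le\frac32\sqrt{k-m}$.

Under Rule B, $z\le1/(k-1)$ and $\pi_{j+1}=(k-j)z\pi_j$. Hence
\[
(k-1)\Ex[j]\le\Ex[(j+1)(k-j)]=k+(k-1)\Ex[j]-\Ex[j^2].
\]
The expected loss is at most $\Ex[j]\le\sqrt k\le\frac32\sqrt{k-m}$.

In both cases the expected sum of the speeds is at least $k(1-\frac32\theta)$, which is at least $k/(1+6\theta)$ because $\theta\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:phase}
Fix $\varepsilon'\in(0,1)$ and $q\ge2$, and put $\mu:=(1-\varepsilon')/(1+6\theta)$. If $\eta$ is small enough, the value $\Phi'$ of $\Phi$ after a phase satisfies
\[
\Ex[\Phi']\le(1-\mu\eta)\Phi+O(k(R+1)).
\]
\end{lemma}
\begin{proof}
By stationarity, every point of the circle is passed equally often in expectation. By Lemma~\ref{lem:speed}, this expectation is at least $\eta/(1+6\theta)$. The starting density is at most $k!$ times the uniform one. (Under Rule A, Markov's inequality shows that uniform positions have $j\le m$ with probability at least $1/(m+1)$.) So two given tokens pass a given point with probability at most $k!(\eta/k)^2$. Each point is therefore covered with probability at least $\eta':=\eta/(1+6\theta)-k!\eta^2$.

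Define $\tilde x,\tilde y,\tilde\Phi$ like $x,y,\Phi$, counting only the uncovered parts of the tasks and of the original edges. Then $\Ex[x-\tilde x]\ge\eta'x$ and $\Ex[y-\tilde y]\ge\eta'y$, and both differences lie in $[0,k\eta\Phi]$. Taylor's formula gives
\[
\Ex[\tilde\Phi^q]\le\Phi^q\,(1-q\eta'+2q^2k^2\eta^2).
\]
By Jensen's inequality, $\Ex[\tilde\Phi]\le(1-\mu\eta)\Phi$ for small $\eta$. Apart from uncovered parts, the next tour contains at most $k$ shortcuts and $O(k)$ tasks and edges at the ends of the tokens' paths. Each has length at most $2R+1$, so $\Phi'\le\tilde\Phi+O(k(R+1))$.
\end{proof}

Let $\Phi_i$ be the value after $i$ phases. Choose $q$ with $2^{1/q}\le1+\varepsilon'$, then $\eta$ as in Lemma~\ref{lem:phase}, and then $I$ with $k(1-\mu\eta)^I\le\varepsilon'$. By Lemmas \ref{lem:feas} and \ref{lem:phase}, the expected cost is at most
\begin{multline*}
\sum_{i<I}(\eta\,\Ex[\Phi_i]+2R)+k\,\Ex[\Phi_I]+2R\\
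\le(1/\mu+\varepsilon')\Phi_0+K(R+1).
\end{multline*}
By \eqref{eq:lb}, $\Phi_0\le(1+\varepsilon')\beta\,Cost^*$. Taking $\varepsilon'$ small proves the first claim of Theorem~\ref{thm:alg}. The others follow with the tours of Arora \cite{Arora} and Christofides \cite{Chr}.

\section{Proof of Theorem \ref{thm:hard}}

We use two published results.

\emph{Edge coloring.} There is a constant $\gamma>0$ for which it is NP-hard to distinguish simple cubic graphs $\Gamma=(V,E)$ that are 3-edge-colorable from those in which every proper partial 3-edge-coloring leaves at least $\gamma|E|$ edges uncolored. This is Holyer's reduction \cite{Holyer} applied to the bounded-occurrence gap version of 3SAT \cite{ALMSS}; see Petrank \cite{Petrank}. (An uncolored edge affects only a bounded number of clauses. Parallel edges can be avoided by replacing vertices with triangles.) By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

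\emph{Burkholder's inequality} \cite{Burk}. If a finite martingale starts at 0, has differences $d_f$ and ends at $\sigma$, then for all $t>0$,
\begin{equation}\label{eq:burk}
\Pr\Big[\textstyle\sum_f d_f^2\ge t^2\Big]\le 3\,\Ex|\sigma|/t .
\end{equation}

In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. We let $\eta>0$ be a small constant that depends only on $\gamma$. We put $\delta:=1/(120k)$ and $L:=16^{1/\delta}$, and let $G$ be an integer that is sufficiently large in terms of $k$ and $\eta$. We assume $|V|\ge G$.

\subsection{The instance}

If $2m<k$, put $g:=\lfloor k/2\rfloor$ and $P:=2k/m$. Otherwise put $g:=k-m$ and $P:=4$. In both cases
\[
P\ge4,\qquad Pm\le4k,\qquad g\ge(k-m)/2 .
\]
The intended solution uses $g$ pairs of robots.

\emph{Stops and segments.} A \emph{stop} $v$ is a point that carries $a_v\in\{1,2,3\}$ targets.\footnote{Coincident targets can be moved apart. Moving each target by at most $\zeta$ changes the optimal cost by $O(n\zeta)$.} Its \emph{gap} is $h_v:=P-a_v\in[P/4,P]$. Its tasks and its gap together take time $P$, which we call its \emph{nominal time}.

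A \emph{segment} consists of $N:=2G^{2L+2}$ collinear stops, each followed by its gap. In a \emph{plain} segment, every $a_v$ is 2. A segment of \emph{type} $f\in\{1,\dots,L\}$ consists of \emph{runs} of $G^{2f}$ stops, with $a_v=3$ and $a_v=1$ in alternate runs. Every segment has length $(P-2)N$ and $2N$ targets. All tracks below are made of segments.

\emph{Arcs and bundles.} Let $B$ be a multiple of 32, fixed below, and let $D:=(P-2)NB/32$. In units of $D$, a \emph{bundle} consists of three polygonal \emph{arcs} from $(0,0)$ to $(24,0)$, with corners at
\begin{gather*}
(6,8),(18,8);\qquad(6,-8),(18,-8);\\
(6,0),(9,4),(15,-4),(18,0).
\end{gather*}
Each arc consists of $B$ segments. It has length $\ell:=32D$ and nominal time $A:=PNB\in[\ell,2\ell]$. The ends of the arcs are called \emph{junctions}.

\emph{Blocks.} Let $X:=G|V|$. For each $u\in V$, place $2X$ bundles end to end to form the horizontal \emph{chain} of $u$. For $x=1,\dots,X$, label the arcs of bundle $2x-1$ by $(x,e)$, for the three edges $e$ at $u$. Label the arcs of bundle $2x$ by $(x,1),(x,2),(x,3)$. Stack the chains with their axes $24D$ apart. Their arcs have total length $2\rho$, where $\rho:=2X|E|\ell$.

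Add four horizontal plain tracks of length $\rho$, called \emph{links}. Two lie to the left of the stack and two to the right. The links on each side are $D$ apart and begin at horizontal distance $D$ from the stack. The chains and links form a \emph{block}. Its arcs lie within distance $\rho/20$ of its center.

\emph{The array.} Let $Z:=gG|V|$. Take $Z$ rows of $Z$ blocks. The rows are $3\rho$ apart, and the links of neighboring blocks in a row meet end to end. Labels in different blocks are regarded as different. The depot lies $3\rho$ to the left of the first row.

Let $T_0$ be the nominal time of all blocks divided by $2g$. We add work of duration $T_0$ for each of the other $k-2g$ robots. If $2m<k$, there is at most one such robot, and its work is $3Z/g$ further rows, each a single plain track of length $Z\rho$. If $2m\ge k$, we put $(k-2g)T_0$ targets at the depot. Writing $n_d$ for the number of targets at the depot, we have in both cases
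\begin{equation}\label{eq:tight}
P\cdot\#\text{stops}+n_d=kT_0,\qquad n=mT_0 .
\end{equation}
Also $R=O(Z\rho)$ and $T_0\ge3\rho Z^2/g$, so $(R+1)/T_0=O(1/|V|)$.

\emph{Types.} Give each label a word in $\{1,\dots,L\}^B$ so that no two words, each read in either direction, have a common subsequence of length at least $\delta B$. The word lists, from left to right, the types of the segments on every arc with that label.

The words can be chosen greedily, because a chosen word excludes at most $2\cdot4^BL^{(1-\delta)B}=2L^B/4^B$ words. There are $Z^2X(|E|+3)$ labels, and it suffices to take $B$ equal to 32 times the binary logarithm of this number, with the logarithm rounded up. For fixed $k$, the whole construction takes polynomial time and has rational coordinates.

\subsection{A coloring gives a short mission}

\begin{lemma}\label{lem:yes}
If $\Gamma$ has a proper 3-edge-coloring $\chi$, then $Cost^*\le(1+O(k/G))T_0$.
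\end{lemma}
\begin{proof}
Each pair of robots takes $Z/g$ consecutive rows, in alternating directions. It enters a block along two links and leaves along the other two. In between, it treats the edges $e=uv$ one by one, again in alternating directions. One robot traverses the chain of $u$ and the other the chain of $v$, and both use the arcs labeled $(x,e)$ and $(x,\chi(e))$. Every arc is used exactly once.

Travel off the tracks is $O(|V|D)$ per edge, $O(XD)$ per block, $O(\rho)$ per row and $O(Z\rho)$ to and from the depot. This is $O(T_0/G)$ per robot.

The robots that work at the depot keep one operator each. The other $k'$ robots share $m'$ operators, where $2k'=Pm'$. They advance together, one segment at a time, and all pause while any of them is off the tracks. Partners are always on identical segments. If these have type $f$, one partner first serves $G^{2f}$ stops. Then all $k'$ robots serve $N-G^{2L}$ stops simultaneously, and finally they serve their leftover stops. The first and last steps are done by one robot at a time, at a relative cost of $O(k/G^2)$.

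Divide the simultaneous step into stretches of $G^2$ stops. Within a stretch, robot $r$ finds the same number $a_r$ of targets at each stop. The numbers of two partners sum to 4, so $\sum_r a_r=2k'=Pm'$. Let robot $r$ begin its $i$th stop at time $iP+(\sum_{r'<r}a_{r'}\bmod P)$. It has exactly enough time to travel between stops. Modulo $P$, the working intervals lie end to end and wind around exactly $m'$ times, so $m'$ operators suffice. Restarting for each stretch costs $O(P)$, a relative $O(1/G^2)$.
\end{proof}

\subsection{Accounting for time}

For the converse, suppose that some solution has cost at most $(1+\eta^2\sqrt g/k)T_0$. Define the time scales
\[
\lambda_f:=PG^{2f+1}\quad(0\le f\le L),\qquad \lambda:=\lambda_L .
\]
Round the bound on the cost up to a multiple $T$ of $\lambda$. Since $\lambda\le T_0/G$ and $G$ is large,
\begin{equation}\label{eq:E}
\Ec:=k(T-T_0)+kT/G=O(\eta^2\sqrt g\,T_0).
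\end{equation}
Cut $[0,T)$ into cells of length $\lambda_f$, and let $E_f$ be the operator that averages a function over each cell. Cells of length $\lambda$ are called \emph{frames}.

A stop is \emph{regular} if it is farther than $3\lambda$ from every other segment and, when its segment has type $f$, farther than $3\lambda_{f-1}$ from every stop of another run. Only an $O(1/G)$ fraction of the stops are irregular. A regular stop $v$ is at distance at least $h_v$ from every other stop and from the depot.

A stop $v$ is \emph{productive} if it is regular and one robot serves its targets consecutively. Its \emph{productive time} consists of these tasks and the $h_v$ time units before the first of them. It has measure $P$, and during it the robot is within distance $P$ of $v$. Tasks at the depot also count as productive time. For each robot these sets are disjoint. The rest of its time in $[0,T)$ is \emph{waste}.

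Let $u_r(t)$ be $a_v/P$ during the productive time of robot $r$ at a stop $v$, be 1 during its tasks at the depot, and be 0 otherwise. The function $J:=m-\sum_r u_r$ measures the unused capacity of the operators.

\begin{lemma}\label{lem:waste}
There are $O(\Ec/P)$ unproductive stops. The total waste and $P\int_0^T|E_0J|$ are both $O(\Ec)$.
\end{lemma}
\begin{proof}
Every regular stop uses at least $P$ units of robot time. If it is unproductive, it is approached twice and uses at least $5P/4$. The irregular stops have nominal time $O(kT/G)$, and the robots have $kT$ units in total. The first claim now follows from \eqref{eq:tight}. The total waste is $k(T-T_0)$ plus $P$ times the number of unproductive stops.

In any interval, $\int u_r$ exceeds the task time of $r$ by at most 6, since at most two stops have productive time both inside and outside the interval. Hence $E_0J\ge-6k/\lambda_0$. By \eqref{eq:tight}, $\int_0^TJ$ is $m(T-T_0)$ plus the number of targets at unproductive stops. As $Pm\le4k$,
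\[
P\int_0^T|E_0J|\le P\int_0^TJ+12kT/G=O(\Ec).\qedhere
\]
\end{proof}

\subsection{Different types do not cancel}

Within one frame, the productive time of a robot, if there is any, belongs to a single segment or to the depot. In the first case we say that the robot is \emph{on} that segment. It is \emph{lonely} in the frame if the segment has a type and no other robot is on a segment of that type. Let $U_F$ be the number of lonely robots in frame $F$. The following lemma is the source of the square root.

\begin{lemma}\label{lem:lonely}
$\sum_F\lambda U_F=O(\sqrt g\,\Ec)$.
\end{lemma}
\begin{proof}
Fix a frame $F$, write $U=U_F$, and let $\|\cdot\|$ be the $L^1$ norm on $F$. Let $\omega_r$ be the indicator of the waste of robot $r$, and put
\[
e_F:=\sum_r\|\omega_r\|+P\|E_0J\|+k\lambda/G .
\]
By Lemma~\ref{lem:waste}, $\sum_Fe_F=O(\Ec)$. It suffices to prove $\lambda U=O(\sqrt g\,e_F)$ when $U\ge1$.

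Let $s_r(t)$ be $a_v-2$ during the productive time of $r$ at a stop $v$, and 0 otherwise. If $r$ is on a segment of type $f$, put $\sigma_r:=E_{f-1}s_r-E_fs_r$. For all other robots $s_r=0$ on $F$, and we put $\sigma_r:=0$. We claim that
\begin{equation}\label{eq:close}
\|s_r-\sigma_r\|\le6\|\omega_r\|+O(\lambda/G).
\end{equation}

In a cell of length $\lambda_{f-1}$, the productive stops of $r$ lie in one run, by regularity. So $s_r$ is constant there apart from the waste, and $\|s_r-E_{f-1}s_r\|\le2\|\omega_r\|$.

Next take a cell of length $\lambda_f$, in which $r$ has waste $w$. Let $S$ be the set of its stops whose productive time lies inside the cell. Let $S'$ be the smallest set of consecutive stops of the segment that contains $S$. The robot travels at least $\sum_{S'}h_v-P$ in the cell, and it has at most $\sum_Sh_v+2P+w$ time for travel. Thus $P|S'\setminus S|\le4w+12P$. Because the runs alternate, $|\sum_{S'}(a_v-2)|\le G^{2f}$. The integral of $s_r$ over the cell is therefore at most $4w+O(\lambda_f/G)$ in absolute value. Summing over the cells bounds $\|E_fs_r\|$ and proves \eqref{eq:close}.

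Let $\sigma:=\sum_r\sigma_r$. On $F$ we have $Pu_r=b_r(1-\omega_r)+s_r$, where $b_r=4$ if $r$ works at the depot and $b_r=2$ otherwise. Hence
\[
\sum_rs_r=\text{constant}-PJ+\sum_rb_r\omega_r .
\]
Apply $E_0$, which fixes $\sigma$ and does not increase norms. By \eqref{eq:close}, $\sigma$ is within $O(e_F)$ of a constant. Since $\sigma$ has mean zero on $F$,
\begin{equation}\label{eq:small}
\|\sigma\|=O(e_F).
\end{equation}

Regard $F$ as a probability space. The sequence $E_L\sigma,\dots,E_0\sigma$ is a martingale from 0 to $\sigma$. Its difference $d_f=E_{f-1}\sigma-E_f\sigma$ is the sum of $\sigma_r$ over the robots on type $f$. Therefore
\[
\sum_fd_f^2\ \ge\sum_{r\text{ lonely}}\sigma_r^2\ \ge\ \frac1U\Big(\sum_{r\text{ lonely}}|\sigma_r|\Big)^2 .
\]
A lonely robot has $|\sigma_r|\ge1-\omega_r-|s_r-\sigma_r|$. If $\sum_r(\omega_r+|s_r-\sigma_r|)$ exceeds $U/2$ on half of $F$, then $\lambda U=O(e_F)$ by \eqref{eq:close}. Otherwise $\sum_fd_f^2\ge U/4$ on half of $F$, and we can apply \eqref{eq:burk} and \eqref{eq:small}. Either way,
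\[
\lambda\sqrt U=O(e_F).
\]
This is enough if $U\le8g$. If $U>8g$, then $2m\ge k$ and $P=4$. Lonely robots then have $u_r\le\frac34$, so $J\ge U/4-g\ge U/8$ throughout $F$. Again $\lambda U=O(e_F)$.
\end{proof}

The total nominal time of the arcs is $\Ac:=\frac23gT_0$. By \eqref{eq:E} and Lemmas \ref{lem:waste} and \ref{lem:lonely}, the total waste, the nominal time of the unproductive stops, and $\sum_F\lambda U_F$ are all $O(\eta^2\Ac)$.

\subsection{Recovering a coloring}

We first show that the robots mostly follow the tracks. List the productive stops of each robot in order of service. Insert the depot at both ends of the list and at each task done there. A \emph{move} joins two consecutive entries. Its waste is the waste between their first tasks, with times $0$ and $T$ used at the ends of the list. The length of a move into a stop $v$ is at most $h_v$ plus its waste, and that of a move into the depot is at most its waste.

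An arc is \emph{clean} if at most an $\eta$ fraction of its stops are unproductive and the moves that begin or end on it have total waste at most $\eta A$. All but an $O(\eta)$ fraction of the arcs are clean. A \emph{pass} is a maximal sequence of consecutive entries on one arc. A stop is \emph{leading} in its pass if it lies beyond all earlier stops of the pass, measured from the end of the arc nearest to the start of the pass.

\begin{lemma}\label{lem:sweep}
A clean arc has a pass, called its \emph{sweep}, whose leading stops include all but an $O(\eta)$ fraction of the stops of the arc. The sweep lasts $A\pm O(\eta A)$, and it begins and ends within distance $O(\eta A)$ of opposite ends of the arc.

If all arcs at a junction are clean and a sweep ends there, the same robot begins the sweep of another arc there within time $O(\eta A)$. The same holds with time reversed.
\end{lemma}
\begin{proof}
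A point of an arc at distance $t$ from the nearer end is at distance $\Omega(t)$ from all other tracks and the depot. So every pass on a clean arc begins and ends within $O(\eta A)$ of an end.

Within a pass, a move into $v$ with waste $w$ changes the position along the arc by at most $h_v+O(w)$. This is clear inside a segment. A move between segments is longer than $3P$, so its length is $O(w)$, and distances along an arc are within a constant factor of Euclidean distances.

Take a productive stop within $O(\eta A)$ of the midpoint, and let $y$ be the farthest position that its pass reaches. The gaps of the leading stops sum to at least $y-O(\eta A)$. The gaps of all stops up to $y$ sum to at most $y+P$. The gaps of the other stops of the pass therefore sum to $O(\eta A)$, and the pass ends within $O(\eta A)$ of position $y$. As $y\ge\ell/3$, it ends at the far end, and $y\ge\ell-O(\eta A)$. Since $h_v\ge P/4$, the first part follows.

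All other passes and moves on the at most six arcs of the junction take total time $O(\eta A)$. Until the robot begins another sweep, it thus stays within $O(\eta A)$ of the junction, where there are no other tracks. Its list ends at the depot, so it must begin a sweep. The reverse direction is the same.
\end{proof}

Call a clean arc \emph{matched} if, for a total time of at least $3A/4$ during its sweep, another arc with the same label is being swept.

\begin{lemma}\label{lem:matched}
All but an $O(\eta)$ fraction of the arcs are matched.
\end{lemma}
\begin{proof}
A robot is \emph{steady} in a frame if at least half of the frame is its productive time at leading stops of a sweep. By Lemma~\ref{lem:sweep}, the steady frames of a sweep have total length $A-O(\eta A)$. If a robot is on an arc but is not steady, half of the frame is waste or productive time at other stops of arcs. Summed over all robots, such frames have length $O(\eta\Ac)$.

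A steady robot is \emph{unpaired} if no other steady robot is on a segment of its type. It is then lonely, or it shares its type with a robot that is not steady. Unpaired robots in a frame have different types, so the total unpaired time is $O(\eta\Ac)$. Hence all but an $O(\eta)$ fraction of the arcs are clean and have a sweep that is unpaired for time at most $A/10$.

Now take two sweeps with different labels, and consider the frames in which both are steady and on the same type. A segment accounts for at most $2PN/\lambda$ steady frames, and a sweep meets the segments of its steady frames in order. Select the first frame, discard all frames that use either of its two segments, and repeat. The selected frames spell a common subsequence of the two words, each read in the direction of its sweep. So the frames considered have total length at most $4PN\delta B=4\delta A$.

A sweep shares frames with at most three sweeps of each other robot. Different labels therefore account for at most $12k\delta A=A/10$. This leaves $\frac45A-O(\eta A)$ for equal labels. Frames that contain an end of one of these sweeps have total length $O(k\lambda)=O(\eta A)$, and the lemma follows.
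\end{proof}

The links ensure that the matching is done by only two robots.

\begin{lemma}\label{lem:two}
In all but an $O(\eta^2)$ fraction of the blocks, at most two robots serve targets on the arcs.
\end{lemma}
\begin{proof}
Consider the annulus with radii $\rho/10$ and $\rho$ around the center of a block. These annuli are disjoint and do not enclose the depot. Three robots that reach the arcs travel at least $5.4\rho$ in the annulus. Productive travel there belongs to the four links and is at most $4\rho$. Such a block thus causes waste at least $\rho$. The total waste is $O(\eta^2\Ac)$, and $\Ac\le4\rho Z^2$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\eta$ is small enough, $\Gamma$ has a proper partial 3-edge-coloring with fewer than $\gamma|E|$ uncolored edges.
\end{lemma}
\begin{proof}
Fix a block, an index $x$ and an edge $e=uv$. Let $a$ and $b$ be the arcs labeled $(x,e)$ in the chains of $u$ and $v$. Call the triple \emph{good} if at most two robots serve the arcs of the block, and $a$, $b$ and all arcs sharing a junction with them are matched. Each arc affects $O(1)$ triples. By Lemmas \ref{lem:matched} and \ref{lem:two}, all but an $O(\eta)$ fraction of the triples are good. Fix a block and an index $x$ for which fewer than $\gamma|E|$ edges fail to be good.

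Let $e=uv$ be good. Only $a$ and $b$ carry their label, so their sweeps overlap for time at least $3A/4$. By Lemma~\ref{lem:sweep}, the robot that sweeps $a$ sweeps another arc $a'$ at the right end of $a$, either just after or just before $a$. Let $b'$ be the arc that the other robot sweeps just after or just before $b$, respectively. The sweeps of $a'$ and $b'$ overlap for more than $A/2$. Since $a'$ is matched and no third robot serves these arcs, $a'$ and $b'$ have the same label.

This label is not $(x,e')$ for another edge $e'$ at $u$, because $\Gamma$ is simple and $b'$ lies in the chain of $v$. It is therefore $(x,i)$ for some $i\in\{1,2,3\}$. Give $e$ the color $i$.

In both chains, the sweep of the arc $(x,i)$ adjoins the sweep of the arc $(x,e)$ at the left end of the former. An arc has only one sweep, and that sweep adjoins only one other at its left end. Two good edges with a common vertex thus receive different colors.
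\end{proof}

To finish the proof of Theorem~\ref{thm:hard}, put $C:=(1+\eta^2\sqrt g/(3k))T_0$. If $\Gamma$ is 3-edge-colorable and $G$ is large, Lemma~\ref{lem:yes} gives $Cost^*\le C$. If every proper partial coloring leaves at least $\gamma|E|$ edges uncolored, Lemma~\ref{lem:no} gives
\[
Cost^*>\Big(1+\frac{\eta^2\sqrt g}{k}\Big)T_0\ge\Big(1+\frac{\eta^2\sqrt g}{2k}\Big)C .
\]
Since $g\ge(k-m)/2$, we may take $c_0:=\eta^2/3$, which leaves room to round $C$ up to a rational number. Finally, $(R+1)/C=O(1/|V|)$ is as small as desired.

\section{Conclusions}

For planar instances with equal processing times and a fixed team, this article determined the best asymptotic ratio for the TASSP to be $1+\Theta(\sqrt{k-m}/k)$, assuming $\mathrm{NP}\ne\mathrm{RP}$. Sharing operators is thus a source of hardness in its own right, and its effect on long missions shrinks as the fleet grows.

The results are theoretical. The constant $c_0$ is very small, the additive constant $K$ grows rapidly with $k$, and the factor 7 was not optimized. The lower bound also applies when processing times may differ, but Theorem~\ref{thm:alg} does not, and the right order in that case is open. It is also open whether the additive term can be removed from Theorem~\ref{thm:alg} in the plane.

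\end{document}
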